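\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Cov}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries On the minimal size and the minimal number of gradient
descent steps of a deep neural network estimate learned without
regularization\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
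Drews and Kohler (2023) train a linear combination of $K_n$ deep logistic
networks by $t_n$ gradient descent steps of size $1/t_n$. They obtain the
rate $n^{-1/(1+d)+\epsilon}$ with $K_n\geq n^{8d+2}$ and
$t_n\geq n^{12d+3}$. We determine how far these two numbers can be lowered.
For their step size, $n^{\max\{d+1,2p\}/(2p+d)}$ subnetworks and steps are,
up to factors $n^{o(1)}$, necessary and sufficient for the minimax rate over
$(p,C)$-smooth regression functions. Thus their theorem holds with $K_n=n$ and
$t_n=3n$, and the size has to grow faster than $n$ exactly when $p<1/2$.
If the step size is free and $p\geq1/2$, the best worst-case $L_2$ error
attainable with polynomial $K_n$ and $t_n$ is, up to factors $n^\epsilon$,
\[
n^{-\frac{2p}{2p+d}}+K_n^{-\frac{2p}{d}}+t_n^{-\min\{\frac{2p}{d+1},1\}}.
\]
In particular, gradient descent on all weights, started at random, reaches
the minimax rate with only $n^{d/(2p+d)+\epsilon}$ weights. The lower bounds
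cover every step size for which the training error does not blow up, and
they do not require the inner weights to stay near their initial values.

\vspace{0.2cm}
\noindent\textit{AMS classification:} Primary 62G08; secondary 62G20.

\vspace{0.2cm}
\noindent\textit{Key words and phrases:} gradient descent, interaction
models, lower bounds, neural networks, over-parametrization, rate of
convergence.

\section{Introduction}

\subsection{Deep learning}
The cost of training a neural network is governed by its size and by the
number of gradient steps. Statistical theory now covers deep networks whose
weights are all learned by gradient descent from a random start, and shows
that they can converge at the optimal rate. However, these theorems ask for
sizes and step numbers which are very high powers of the sample size. We
investigate which part of this cost is due to the proofs and which part is
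due to the estimate itself.

\subsection{Nonparametric regression}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically
distributed with values in $\R^d\times\R$. An estimate $m_n$ of
$m(x)=\EXP\{Y|X=x\}$ is judged by its $L_2$ error
$\int|m_n-m|^2\,d\PROB_X$.

\begin{definition}
Write $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. A function on $\R^d$ is
\textbf{$(p,C)$-smooth} if its partial derivatives of order $q$ exist and
are H\"older continuous with exponent $s$ and constant $C$. The class
$\PP(p,C)$ consists of all distributions of $(X,Y)$ such that
$X\in[0,1]^d$, $\EXP\exp(Y^2/C^2)\leq3$, and $m$ is $(p,C)$-smooth with
$|m|\leq C$ on $[0,1]^d$.
\end{definition}

These are the assumptions of Theorem 2 in Drews and Kohler (2023), with the
constants fixed and with any $p>0$. In particular, $X$ need not have a
density. We study the worst-case error
\[
\Err_n=\sup_{\PP(p,C)}\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx).
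\]
By Stone (1982), no estimate makes it smaller in order than
$n^{-2p/(2p+d)}$.

\subsection{Main results}
The estimate of Drews and Kohler (2023) is a linear combination of $K_n$
subnetworks of fixed depth and width. It is trained by $t_n$ gradient steps
of size $\lambda_n$, without a penalty. Throughout we set
\[
S_n=\lambda_n\cdot t_n\cdot K_n,\qquad
\gamma=\min\Big\{\frac{2p}{d+1},1\Big\},\qquad
\kappa^*=\frac{\max\{d+1,2p\}}{2p+d}.
\]
Theorem \ref{th1} shows that, up to a logarithmic factor, $\Err_n$ is at
least $K_n^{-2p/d}+S_n^{-\gamma}$, and that $S_n$ is at most of order $t_n$.
It applies unless the step size is so large that the training error blows
up. Theorem \ref{th2} is a matching upper bound. There are two consequences.

Firstly, let $\lambda_n=1/t_n$, as in Drews and Kohler (2023). Then about
$n^{\kappa^*}$ subnetworks and steps are necessary and sufficient for the
minimax rate. For $p=1/2$, the case in which their rate is optimal,
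$\kappa^*=1$. So the requirements $K_n\geq n^{8d+2}$ and $t_n\geq n^{12d+3}$
can both be lowered to order $n$, and to no smaller power.

Secondly, let the step size be free and let $p\geq1/2$. Then the best
attainable error is
\[
n^{-\frac{2p}{2p+d}}+K_n^{-\frac{2p}{d}}+t_n^{-\gamma}
\]
up to factors $n^\epsilon$. Over-parametrization can now be dropped, since
about $n^{d/(2p+d)}$ weights suffice. The number $n^{\kappa^*}$ of steps
cannot be reduced, however large $K_n$ is.

With so few subnetworks, the total time $\lambda_nt_n$ has to grow like a
power of $n$. To handle this, we do not linearize the network. We compare
the iterates with outer weights which move together with the inner weights
and cancel the effect of their motion (Lemmas \ref{le4} and \ref{le6}).

\subsection{Discussion of related results}
Kohler and Krzy\.zak (2022) proved the rate $n^{-1/(1+d)+\epsilon}$ for a
penalized estimate, and Drews and Kohler (2023) removed the penalty. Kohler
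(2025) obtained $n^{-2p/(2p+d)+\epsilon}$ for all $p\geq1/2$. Kohler and
Krzy\.zak (2025) name the magnitude of $K_n$ and $t_n$ as the main obstacle
to using this result, and choose $t_n$ from the data. Kohler, Krzy\.zak and
Molinero R\"omer (2026) replace $n^\epsilon$ by a logarithmic factor, for
randomly pruned networks of depth $L$, in-degree $r$ and width above
$n^{8Lr^{L-1}(d+1)+10}$. All these networks are heavily over-parametrized.

Smaller sizes are known when smoothness is expressed through a kernel. See
Rudi and Rosasco (2017) for frozen random features, Nguyen and M\"ucke (2023)
for shallow networks, and Zhou et al.\ (2026) for deep ones. In the last two
papers the width is at least of the order of the number of steps. The
exponent $d+1$ is what kernel theory suggests: threshold units generate a
Sobolev space of order $(d+1)/2$ (cf.\ Bach (2017)), and the kernel
determines the stopping time (Raskutti, Wainwright and Yu (2014)). Such
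arguments give no lower bound once the inner weights are free to move.

Wojtowytsch and E (2020) and Na and Yang (2025) bound the speed of mean-field
gradient flow for shallow networks. For integer $p<d/2$, the latter find a
target whose risk does not decay at a polynomial rate faster than
$t^{-4p/(d-2p)}$. We borrow their plan of combining slow growth of a norm
with poor approximation under a norm constraint. Their time scale differs
from ours, and they give no matching upper bound. We know of no earlier
result which determines the joint dependence on sample size, network size
and number of steps for deep networks on $\PP(p,C)$.

Several tools come from elsewhere. The entropy bound in Lemma \ref{le2} uses
Maurey's sampling argument in the manner of Makovoz (1996), and finiteness
properties of sigmoidal networks as in Macintyre and Sontag (1993). For
shallow networks the exact entropy is due to Siegel and Xu (2024), who also
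use polynomial interpolation in the parameters of a neuron. Lemma \ref{le5}
is a version of the classical ridge representation (cf.\ Petrushev (1998),
Maiorov and Meir (2000)). Lemma \ref{le4} extends Lemma 1 of Drews and Kohler
(2023) by a moving comparison point, a device from online learning
(Zinkevich (2003)). Bounding covering numbers of these networks through
piecewise polynomials goes back to Drews and Kohler (2022).

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator
norm, $z_+=\max\{z,0\}$, and $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$. The
norm of $L_2([0,1]^d)$ is $\|\cdot\|_2$, and $\Cov(\delta,\F)$ is the least
number of closed $\|\cdot\|_2$-balls of radius $\delta$ which cover $\F$.
The letter $c$ stands for positive constants which may change at each
occurrence. They, and the meaning of ``large $n$'', depend only on the fixed
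parameters of the statement at hand, and not on the distribution in
$\PP(p,C)$.

\subsection{Outline}
Section \ref{se2} recalls the estimate. Section \ref{se3} states the results,
and Section \ref{se4} proves them.

\section{Definition of the estimate}\label{se2}
Fix $L\geq2$ and $r\geq1$, and let $\sigma(z)=1/(1+e^{-z})$. A
\emph{subnetwork} is a function $g(x,\theta)=g_1^{(L)}(x)$, where
\[
g_i^{(1)}(x)=\sigma\Big(\sum_{j=1}^dw_{i,j}^{(0)}x^{(j)}+w_{i,0}^{(0)}\Big),
\qquad
g_i^{(l)}(x)=\sigma\Big(\sum_{j=1}^rw_{i,j}^{(l-1)}g_j^{(l-1)}(x)
+w_{i,0}^{(l-1)}\Big)
\]
for $l=2,\dots,L$. The vector $\theta$ of \emph{inner weights} consists of
the \emph{input weights} $w^{(0)}_{i,j}$ and the \emph{hidden weights}
$w^{(l)}_{i,j}$, $1\leq l<L$. The whole network is
\[
f_\bw(x)=\sum_{k=1}^{K_n}a_k\cdot g(x,\theta_k),\qquad
\bw=(a,\bt),\quad\bt=(\theta_1,\dots,\theta_{K_n}).
\]
Its number of weights is a constant multiple of $K_n$.

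The \emph{outer weights} start at $a^{(0)}=0$. The initial inner weights are
independent of each other and of the data. Input weights are uniform on
$[-A_n,A_n]$ and hidden weights are uniform on $[-B_n,B_n]$, where
\[
A_n=8d\cdot(\log n)^2\cdot n^\tau,\qquad B_n=20d\cdot(\log n)^2,\qquad\tau>0.
\]
With $F_n(\bw)=\frac1n\sum_{i=1}^n|f_\bw(X_i)-Y_i|^2$, put
\[
\bw^{(t+1)}=\bw^{(t)}-\lambda_n\cdot\nabla F_n(\bw^{(t)})\quad(0\leq t<t_n),
\qquad m_n=T_{\beta_n}f_{\bw^{(t_n)}},
\]
where $\beta_n=c_1\log n$. For $\lambda_n=1/t_n$ this is the estimate of
Drews and Kohler (2023).

\section{Main results}\label{se3}

\subsection{A lower bound}
\begin{definition}
Fix $\Gamma\geq1$. The step size $\lambda_n>0$ is \textbf{admissible} if
$\lambda_nK_n\leq1/2$, or if for every distribution in $\PP(p,C)$
\begin{equation}\label{stable}
\PROB\Big\{\max_{t\leq t_n}F_n(\bw^{(t)})\leq\Gamma\cdot F_n(\bw^{(0)})\Big\}
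\geq\frac34 .
\end{equation}
\end{definition}

The step sizes of Drews and Kohler (2023) satisfy $\lambda_n\leq K_n^{-3/2}$
and are therefore admissible. Condition (\ref{stable}) allows the training
error to oscillate.

\begin{theorem}\label{th1}
Let $p,C>0$. For large $n$, all $K_n,t_n\in\N$, all $\tau>0$ and every
admissible $\lambda_n$ we have $S_n\leq4\sqrt\Gamma\cdot t_n$ and
\[
\Err_n\geq c\cdot\left(n^{-\frac{2p}{2p+d}}
+\frac{K_n^{-2p/d}+(2+S_n)^{-\gamma}}{(\log(2+S_n))^{2p/d}}\right),
\]
where $c$ depends only on $d,p,C,L,r$ and $\Gamma$.
\end{theorem}

\begin{remark}
Remark 2 of Drews and Kohler (2023) observes that their estimate guesses a
representation rather than learning one. Learning would not help here. If
$\lambda_nK_n\leq1/2$, the proof of the terms in $K_n$ and $S_n$ uses only
the update of the outer weights. It remains valid if an oracle which knows
$m$ resets all inner weights arbitrarily at every step. The distributions
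used for these two terms are free of noise.
\end{remark}

\subsection{A matching upper bound}
\begin{theorem}\label{th2}
Let $p,C,\epsilon,\kappa>0$ and $0<\tau<1/d$, and set
\[
e_n=n^{\tau d-1}+n^{-2p\tau}+S_n^{-\gamma}.
\]
Assume that $n^{\tau d+\epsilon}\leq K_n\leq n^\kappa$, $t_n\leq n^\kappa$,
$\lambda_nK_n\leq1/3$, $S_n\geq1$ and
\begin{equation}\label{horizon}
\lambda_n\cdot t_n\cdot e_n\leq n^{-\epsilon}.
\end{equation}
Then $\Err_n\leq(\log n)^c\cdot e_n$ for large $n$.
\end{theorem}

Neither $L$ nor $r$ has to grow with $p$ or $d$. We apply the two theorems
first to the step size $1/t_n$.

\begin{corollary}\label{co1}
Let $p>0$ and $\lambda_n=1/t_n$.

\noindent\textbf{a)} If $\tau=1/(2p+d)$, $K_n=\lceil n^{\kappa^*}\rceil$ and
$t_n=3K_n$, then $\Err_n\leq(\log n)^c\cdot n^{-2p/(2p+d)}$ for large $n$.

\noindent\textbf{b)} If $\lambda_n$ is admissible and
$\Err_n\leq n^{-2p/(2p+d)+o(1)}$, then $\min\{K_n,t_n\}\geq n^{\kappa^*-o(1)}$.
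\end{corollary}

\begin{remark}
For $p=1/2$, part a) is Theorem 2 of Drews and Kohler (2023), with their
initialization and with $K_n=n$, $t_n=3n$. Their range $1/2<p\leq1$ is
included because the support is bounded. Moreover, $\kappa^*>1$ if and only
if $p<1/2$. So with step size $1/t_n$, over-parametrization is needed for
regression functions rougher than those they consider, and for no others.
\end{remark}

\begin{corollary}\label{co2}
Let $p\geq1/2$, $K_n=\lceil n^{\kappa_1}\rceil$ and
$t_n=\lceil n^{\kappa_2}\rceil$ with $\kappa_1,\kappa_2>0$. Set
\[
s^*=\min\Big\{\frac{2p}{2p+d},\ \frac{2p}{d}\cdot\kappa_1,\
\gamma\cdot\kappa_2\Big\}
\]
and let $\epsilon>0$. For large $n$, all $\tau$ and all admissible
$\lambda_n$ give $\Err_n\geq n^{-s^*-\epsilon}$, while some $\tau$ and some
admissible $\lambda_n$ give $\Err_n\leq n^{-s^*+\epsilon}$.
\end{corollary}

\begin{remark}
The minimax exponent is attained if and only if $\kappa_1\geq d/(2p+d)$ and
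$\kappa_2\geq\kappa^*$. Hence size and number of steps can be minimal at the
same time. The exponent $\kappa^*$ is not monotone in $p$. It is smallest at
$p=(d+1)/2$, where it equals $(d+1)/(2d+1)>1/2$. For $p<1/2$, Corollary
\ref{co1} and Theorem \ref{th1} still determine the minimal number of steps,
but we do not determine the minimal size for a free step size.
\end{remark}

\subsection{A lower bound for a single distribution}
The distributions behind Theorem \ref{th1} depend on $K_n$ and $S_n$. For
$p<(d+1)/2$, the term $S_n^{-\gamma}$ already appears for one fixed
distribution.

\begin{theorem}\label{th3}
Let $p<(d+1)/2$. There is a distribution in $\PP(p,C)$ with the following
property. For all sequences of parameters which satisfy the assumptions of
Theorem \ref{th2} and $e_n\leq3S_n^{-\gamma}$, we have for large $n$
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\geq(\log n)^{-c}\cdot S_n^{-\gamma}.
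\]
\end{theorem}

\begin{remark}
Take $p=1/2$, $\tau=1/(1+d)$, $\lambda_n=1/t_n$,
$K_n=\lceil n^{\kappa_1}\rceil$ with $d/(1+d)<\kappa_1<1$, and any
polynomially bounded $t_n\geq3K_n$. For this distribution the error is
$n^{-\kappa_1/(1+d)}$ up to logarithmic factors. So the rate of Drews and
Kohler (2023) fails for such $K_n$ even if the constant may depend on the
distribution.
\end{remark}

\subsection{Interaction models}
Let $1\leq d^*\leq d$. In the definition of $\PP(p,C)$, replace the condition
on $m$ by $m(x)=\sum_{|I|=d^*}m_I(x_I)$. Here $I\subseteq\{1,\dots,d\}$,
$x_I=(x^{(j)})_{j\in I}$, and each $m_I$ is $(p,C)$-smooth and bounded by $C$
on $[0,1]^{d^*}$. Following Section 3.3 of Drews and Kohler (2023), split the
subnetworks into $\binom d{d^*}$ blocks of equal size, and let block $I$ read
only $x_I$. We write $K_n$ for the total number of subnetworks.

\begin{theorem}\label{th4}
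For this class and this estimate, Theorems \ref{th1} and \ref{th2} hold with
$d$ replaced by $d^*$ in their statements and in the definition of $\gamma$.
The constants may depend on $d$.
\end{theorem}

\section{Proofs}\label{se4}

\subsection{Auxiliary results for the proof of Theorem \ref{th1}}
We begin by showing that the outer weights grow slowly.

\begin{lemma}\label{le1}
If $\lambda_n$ is admissible, then $\lambda_nK_n\leq4\sqrt\Gamma$, and for
every distribution in $\PP(p,C)$ we have with probability at least $3/4$
\begin{equation}\label{budget}
\Big(\sum_{k=1}^{K_n}|a_k^{(t_n)}|\Big)^2
\leq18\,\Gamma^{3/2}\cdot S_n\cdot\frac1n\sum_{i=1}^nY_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $F_t=F_n(\bw^{(t)})$, so that $F_0=\frac1n\sum_iY_i^2$. For the first
claim we may assume (\ref{stable}). Let $(X,Y)=(0,C)$ almost surely, and put
$g_k=g(0,\theta_k^{(0)})$. Since $a^{(0)}=0$, the first step leaves the inner
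weights unchanged, and
\[
F_1=\Big(1-2\lambda_n\sum_kg_k^2\Big)^2F_0 .
\]
Changing the signs of the weights of the last neuron turns $g_k$ into
$1-g_k$. Hence, with probability at least $1/2$, we have $\sum_kg_k\geq K_n/2$
and so $\sum_kg_k^2\geq K_n/4$. This event meets the one in (\ref{stable}).
Therefore $\lambda_nK_n/2-1\leq\sqrt\Gamma$, which gives the first claim.

Now take any distribution in the class. Let $\langle\cdot,\cdot\rangle_n$ be
the empirical inner product and $f=f_{\bw^{(t)}}$. Then
\[
a_k^{(t+1)}=a_k^{(t)}+2\lambda_n\langle Y-f,g(\cdot,\theta_k^{(t)})\rangle_n .
\]
We have $|g|\leq1$ and
$2\langle Y-f,f\rangle_n=F_0-F_t-\langle f,f\rangle_n$. It follows that
\[
\|a^{(t+1)}\|^2-\|a^{(t)}\|^2
\leq4\lambda_n\langle Y-f,f\rangle_n+4\lambda_n^2K_nF_t
\leq2\lambda_n\big(F_0+(2\lambda_nK_n-1)F_t\big).
\]
The right-hand side is at most $2\lambda_nF_0$ if $\lambda_nK_n\leq1/2$. On
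the event in (\ref{stable}) it is at most $18\Gamma^{3/2}\lambda_nF_0$. Sum
over $t$ and use $(\sum_k|a_k|)^2\leq K_n\|a\|^2$.
\end{proof}

Let $\G$ be the set of all subnetworks, with no bound on their weights. For
$K\in\N$ set
\[
\F_K=\Big\{\sum_{k=1}^Ka_kg_k:\ g_k\in\G,\ \sum_{k=1}^K|a_k|\leq1\Big\},
\qquad\F_\infty=\bigcup_K\F_K .
\]

\begin{lemma}\label{le2}
For $K\in\N\cup\{\infty\}$ and $0<\delta\leq1/4$,
\[
\log\Cov(\delta,\F_K)\leq
c\cdot\min\big\{K,\delta^{-\frac{2d}{d+1}}\big\}\cdot\log(1/\delta).
\]
\end{lemma}

\begin{proof}
The function $g(x,\theta)$ and its partial derivatives are definable in the
real exponential field, which is o-minimal (Wilkie (1996)). In an o-minimal
structure, a definable family of sets has finite VC dimension, and its
members have a uniformly bounded number of connected components (van den
Dries (1998), Chapters 5 and 3).

We apply the first fact to the subgraphs of $\G$. Theorem 9.4 in Gy\"orfi et
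al.\ (2002) then gives $\Cov(\delta,\G)\leq\delta^{-c}$ for $\delta<1/4$. The
unit ball of $\ell_1^K$ has a $\delta/2$-net of at most $(1+4/\delta)^K$
points. Hence
\[
\Cov(\delta,\F_K)\leq\big((1+4/\delta)\cdot\Cov(\delta/2,\G)\big)^K,
\]
which is the bound in terms of $K$.

By the second fact, on each line parallel to the $j$-th axis the sets
$\{\partial_jg>0\}$ and $\{\partial_jg<0\}$ consist of at most $c$ intervals.
Since $0\leq g\leq1$, we get $\int_{[0,1]^d}|\partial_jg|\,dx\leq c$ for all
$g\in\G$. Divide $[0,1]^d$ into $N=M^d$ cubes of side $1/M$, and let $\Pi$
replace a function by its mean on each cube. The $L_1$ Poincar\'e inequality
on these cubes yields
\[
\|g-\Pi g\|_2^2\leq\int_{[0,1]^d}|g-\Pi g|\,dx
\leq\frac1M\sum_{j=1}^d\int_{[0,1]^d}|\partial_jg|\,dx\leq\frac cM .
\]
Let $f=\sum_ka_kg_k\in\F_\infty$. Let $Z_1,\dots,Z_N$ be independent random
functions, each equal to $\operatorname{sign}(a_k)(g_k-\Pi g_k)$ with
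probability $|a_k|$, and to $0$ with the remaining probability. Then
$\EXP Z_i=f-\Pi f$, and
\[
\EXP\Big\|f-\Pi f-\frac1N\sum_{i=1}^NZ_i\Big\|_2^2\leq\frac c{M^{d+1}}
\leq\frac{\delta^2}9
\]
for a suitable $M\leq c\,\delta^{-2/(d+1)}$. Fix an outcome for which this
norm is at most $\delta/3$. Replace each $g_k$ occurring in it by the nearest
centre of a $\delta/3$-cover of $\G$, and round the $N$ values of $\Pi f$ to
multiples of $\delta/3$. Each change costs at most $\delta/3$. At most
$(2\Cov(\delta/3,\G)+1)^N(c/\delta)^N$ functions arise in this way, which
proves the other bound.
\end{proof}

Fix a $C^\infty$ function $\phi\neq0$ with support in $(0,1)^d$. For
$H\in\N$ and signs $\omega_i\in\{-1,1\}$ let
\[
m_{H,\omega}(x)=H^{-p}\sum_{i\in\{0,\dots,H-1\}^d}\omega_i\,\phi(Hx-i).
\]
We scale $\phi$ so that all these functions are $(p,C)$-smooth and bounded by
$C$ (cf.\ the proof of Theorem 3.2 in Gy\"orfi et al.\ (2002)).

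\begin{lemma}\label{le3}
Let the signs be independent and uniform, and let $\nu=H^{-p}\|\phi\|_2$.
Then every $u\in L_2([0,1]^d)$ satisfies
$\PROB\{\|m_{H,\omega}-u\|_2\leq\nu/2\}\leq\exp(-H^d/8)$.
\end{lemma}

\begin{proof}
The functions $H^{-p}\phi(H\cdot-i)$ are orthogonal and have squared norm
$\nu^2H^{-d}$. Let $u_i$ be the coefficients of the projection of $u$ on
their span. Then
\[
\|m_{H,\omega}-u\|_2^2\geq\nu^2H^{-d}\sum_i(\omega_i-u_i)^2
\geq\nu^2H^{-d}\cdot\#\{i:\omega_iu_i\leq0\}.
\]
By Hoeffding's inequality, the count is at most $H^d/4$ with probability at
most $\exp(-H^d/8)$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
Lemma \ref{le1} gives $S_n\leq4\sqrt\Gamma t_n$. Put
$S=2+18\Gamma^{3/2}S_n$. It suffices to bound $\Err_n$ from below by each
term separately.

\emph{First step: the sample size.} For large $H$, the class $\PP(p,C)$
contains the distributions with uniform $X$, regression function
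$m_{H,\omega}$ and Gaussian noise of a small fixed variance. The minimax
lower bound for this family gives $\Err_n\geq c\,n^{-2p/(2p+d)}$ (Stone
(1982); Gy\"orfi et al.\ (2002), proof of Theorem 3.2).

\emph{Second step: a rare point.} Let $m=\phi$, and choose $x_0$ with
$y_0=|\phi(x_0)|>0$. Let $X=x_0$ with probability $\mu=1/(16S)$ and $X=0$
otherwise, and let $Y=m(X)$. By Markov's inequality,
$\frac1n\sum_iY_i^2\leq4\mu y_0^2$ with probability at least $3/4$. Together
with (\ref{budget}), this shows that with probability at least $1/2$
\[
|m_n(x_0)|\leq\sum_k|a_k^{(t_n)}|\leq y_0/2 .
\]
Hence $\Err_n\geq\mu y_0^2/8\geq c/S$.

\emph{Third step: an oscillating function.} Set
$\delta=\|\phi\|_2/(4\sqrt S\|\phi\|_\infty)$. Let $H$ be the smallest
positive integer with $H^d>8\log\Cov(\delta,\F_{K_n})$, and put
\[
\nu=H^{-p}\|\phi\|_2,\qquad V=\sqrt S\,H^{-p}\|\phi\|_\infty .
\]
Then $V\delta=\nu/4$. Truncation is a contraction, so the set
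$\{T_{\beta_n}(Vf):f\in\F_{K_n}\}$ is covered by fewer than $\exp(H^d/8)$
balls of radius $\nu/4$. By Lemma \ref{le3}, some $m_{H,\omega}$ is farther
than $\nu/2$ from all their centres. It is then farther than $\nu/4$ from the
set itself.

Let $X$ be uniform and $Y=m_{H,\omega}(X)$. By (\ref{budget}), $m_n$ belongs
to this set with probability at least $3/4$. With Lemma \ref{le2} we obtain
\[
\Err_n\geq c\,H^{-2p}\geq
c\cdot\big(\min\{K_n,S^{\frac d{d+1}}\}\cdot\log S\big)^{-2p/d}.
\]
The three steps together give the assertion. \hfill$\Box$

\subsection{Auxiliary results for the proof of Theorem \ref{th2}}
The next lemma is our optimization tool. The inner weights may change the
network considerably, provided a Lipschitz adjustment of the outer weights
compensates for the change.

\begin{lemma}\label{le4}
Let $F(a,\bt)\geq0$ be twice continuously differentiable and convex in $a$.
Let $\bw_0=(0,\bt_0)$ and $\bw_{t+1}=\bw_t-\lambda\nabla F(\bw_t)$ for
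$0\leq t<t_n$. Let $b>0$, $0<\rho\leq1/2$ and $F_*\leq F^*$, and assume:
\begin{enumerate}
\item[(i)] $\lambda\|\nabla F(\bw)\|\leq1$ for $\|\bw-\bw_0\|\leq1$. Moreover
$\lambda\|\nabla^2F(\bw)\|\leq1$ and $F(\bw)\geq F_*$ for
$\|\bw-\bw_0\|\leq2$.
\item[(ii)] On the ball $\|\bt-\bt_0\|\leq\rho$ there is a map $a^*$ with
Lipschitz constant $b/\rho$ such that $\|a^*(\bt)\|\leq b$ and
$F(a^*(\bt),\bt)\leq F^*$.
\item[(iii)] $2\lambda F(\bw_0)\leq b^2$, \ $5b\log_2(2t_n)\leq\rho$ \ and \
$8\lambda t_n(F^*-F_*)\leq1$.
\end{enumerate}
Then
\[
F(\bw_{t_n})\leq F^*+\frac{5b^2}{2\lambda t_n},\qquad
\|\bw_{t_n}-\bw_0\|\leq5b\log_2(2t_n)+\sqrt{2\lambda t_n(F^*-F_*)}\leq1 .
\]
\end{lemma}

\begin{proof}
Write $\bw_t=(a_t,\bt_t)$, $F_t=F(\bw_t)$ and
$\ell_t=\sum_{s<t}\|\bw_{s+1}-\bw_s\|$.

\emph{First step: descent.} Suppose $t<t_n$ and $\ell_t\leq1$. By (i), for
$s\leq t$ the segment from $\bw_s$ to $\bw_{s+1}$ stays within distance $2$
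of $\bw_0$. Taylor's formula gives
\begin{equation}\label{descent}
\|\bw_{s+1}-\bw_s\|^2=\lambda^2\|\nabla F(\bw_s)\|^2\leq2\lambda(F_s-F_{s+1}).
\end{equation}
So $F_s$ does not increase, and by (iii) each of these steps has length at
most $b$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{path}
\ell_j-\ell_i\leq\sqrt{2\lambda(j-i)(F_i-F_j)}\qquad(0\leq i\leq j\leq t+1).
\end{equation}

\emph{Second step: if $\ell_t\leq\rho$ and $F_t\geq F^*$, then}
\begin{equation}\label{regret}
2\lambda t\,(F_t-F^*)\leq5b^2 .
\end{equation}
Put $D_s=\|a_s-a^*(\bt_s)\|$, $\tilde D_s=\|a_{s+1}-a^*(\bt_s)\|$ and
$\Delta_s=\|a^*(\bt_{s+1})-a^*(\bt_s)\|$. For $s<t$, convexity, (ii) and
(\ref{descent}) give
\[
\tilde D_s^2\leq D_s^2-2\lambda(F_s-F^*)+\lambda^2\|\nabla_aF(\bw_s)\|^2
\leq D_s^2-2\lambda(F_{s+1}-F^*).
\]
Since $F_{s+1}\geq F_t\geq F^*$, we get $\tilde D_s\leq D_s$. Also
$D_{s+1}\leq\tilde D_s+\Delta_s$, $D_0\leq b$ and $\sum_{s<t}\Delta_s\leq b$.
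Thus all $D_s$ and $\tilde D_s$ involved are at most $2b$. Consequently
\[
D_{s+1}^2\leq\tilde D_s^2+4b\Delta_s
\leq D_s^2-2\lambda(F_t-F^*)+4b\Delta_s .
\]
Summing over $s<t$ proves (\ref{regret}).

\emph{Third step: the path is short.} Let $t^*$ be the first $t\leq t_n$ with
$F_t<F^*$, and $t^*=t_n$ if there is none. We show by induction that
$\ell_t\leq5b\log_2(2t_n)\leq\rho$ for $t\leq t^*$. Suppose this holds for
some $t<t^*$. For $1\leq i\leq j\leq\min\{2i,t\}$, inequalities (\ref{path})
and (\ref{regret}) give
\[
\ell_j-\ell_i\leq\sqrt{2\lambda i(F_i-F^*)}\leq\sqrt5\,b .
\]
We add up the dyadic blocks, the first step and the last step, and obtain
\[
\ell_{t+1}\leq2b+\sqrt5\,b\log_2(2t_n)\leq5b\log_2(2t_n).
\]

\emph{Fourth step: conclusion.} If $F_{t^*}\geq F^*$, then $t^*=t_n$, and
(\ref{regret}) finishes the proof. Otherwise, induction with (\ref{path}) and
(i) shows for $t^*\leq t\leq t_n$ that $F_t<F^*$ and
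$\ell_t\leq\ell_{t^*}+\sqrt{2\lambda t_n(F^*-F_*)}\leq1$.
\end{proof}

To construct the map $a^*$, we first write $m$ as an integral of ridge
functions. For $x,v\in\R^d$ and $R\geq1$ set
\[
h_j(x,v)=x^{(j)}+\sum_{i\neq j}v^{(i)}x^{(i)}-v^{(j)},\qquad
Q_R=R^{(d+1-2p)_+}\log(2R).
\]

\begin{lemma}\label{le5}
Let $\psi$ be continuously differentiable with $0<\psi'(z)\leq c\,e^{-|z|}$
on $\R$. There is $c_2>0$ such that the following holds. If $m$ is
$(p,C)$-smooth, $|m|\leq C$ on $[0,1]^d$ and $1\leq R\leq c_2H$, then there
are functions $\alpha_1,\dots,\alpha_d$ on $[-3d,3d]^d$ with
$\int\alpha_j^2\,dv\leq c\,Q_R$ and
\[
\Big|m(x)-\sum_{j=1}^d\int\alpha_j(v)\,\psi(H\cdot h_j(x,v))\,dv\Big|
\leq c\,R^{-p}\qquad(x\in[0,1]^d).
\]
\end{lemma}

\begin{proof}
\emph{First step: smoothing.} The Taylor polynomial of $m$ of degree $q$ at
$0$ is bounded by $c$ on $[0,1]^d$, so its coefficients are bounded by $c$.
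Multiplying $m$ by a smooth cutoff therefore gives a $(p,c)$-smooth function
$\tilde m$ which equals $m$ on $[0,1]^d$ and vanishes outside $[-1,2]^d$.

Let $\varphi$ be a real Schwartz function with integral one and vanishing
higher moments, whose Fourier transform is supported in the unit ball. Put
$u=\tilde m*R^d\varphi(R\,\cdot)$. By Taylor's formula, $u-\tilde m$ has norm
at most $cR^{-p}$ in both $L_\infty(\R^d)$ and $L_2(\R^d)$. We normalize the
Fourier transform so that $u(x)=\int\hat u(\xi)e^{i\xi\cdot x}d\xi$. As
$\hat u$ vanishes for $\|\xi\|>R$, we obtain
$\int_{\|\xi\|>R}|\hat{\tilde m}|^2d\xi\leq cR^{-2p}$, and this holds for
every $R\geq1$. Since $|\hat u|\leq c|\hat{\tilde m}|$, summation over dyadic
shells gives
\begin{equation}\label{sobolev}
\int(1+\|\xi\|)^{d+1}|\hat u(\xi)|^2\,d\xi\leq c\,Q_R .
\end{equation}

\emph{Second step: ridge functions.} Write $u=\sum_ju_j$, where $\hat u_j$ is
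the restriction of $\hat u$ to the cone $|\xi^{(j)}|=\max_i|\xi^{(i)}|$. We
treat $j=1$; the other indices are analogous. With
$\bar v=(1,v^{(2)},\dots,v^{(d)})\in\{1\}\times[-1,1]^{d-1}$, the
substitution $\xi=y\bar v$ gives
\[
u_1(x)=\int\int_\R|y|^{d-1}\hat u(y\bar v)\,e^{iy\bar v\cdot x}\,dy\,d\bar v .
\]
Let $\chi(y)=\int\psi'(z)e^{-iyz}dz$, and choose $c_2$ such that
$|\chi|\geq\chi(0)/2>0$ on $[-c_2,c_2]$. Define
\[
U_{\bar v}(s)=\int_{-R}^R\frac{|y|^{d-1}\hat u(y\bar v)}{\chi(y/H)}\,
e^{iys}\,dy .
\]
Because $\int e^{iys}H\psi'(H(z-s))\,ds=e^{iyz}\chi(y/H)$, we have
\begin{equation}\label{ridge}
u_1(x)=\int\int_\R U_{\bar v}(s)\,H\psi'(H(\bar v\cdot x-s))\,ds\,d\bar v .
\end{equation}
Plancherel's theorem, the same substitution and (\ref{sobolev}) show that
\[
\int\int_\R\big(|U_{\bar v}|^2+|U_{\bar v}'|^2\big)\,ds\,d\bar v\leq c\,Q_R .
\]

Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $[-2d,2d]$ and to $0$
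outside $[-3d,3d]$. We have $|\bar v\cdot x|\leq d$ on $[0,1]^d$. So by the
Cauchy--Schwarz inequality, replacing $U_{\bar v}$ by $\zeta U_{\bar v}$
changes (\ref{ridge}) by at most $c\sqrt{Q_RH}e^{-H}\leq cR^{-p}$. Now
integrate by parts in $s=v^{(1)}$ and take real parts. This gives the
assertion with $\alpha_1(v)=\operatorname{Re}(\zeta U_{\bar v})'(v^{(1)})$ if
$|v^{(i)}|\leq1$ for all $i\geq2$, and $\alpha_1(v)=0$ otherwise.
\end{proof}

Next we discretize this integral with the random subnetworks. Only $d$ of the
inner parameters have to be located within a range of order $A_n$. This is
why $n^{\tau d+\epsilon}$ subnetworks suffice, whatever $L$ and $r$ are.

\begin{lemma}\label{le6}
Let $m$ be as in Lemma \ref{le5}, $K_n\geq n^{\tau d+\epsilon}$ and
$1\leq R\leq n^\tau$. Put $\rho=n^{-\epsilon/3}$. For large $n$ there are a
number $b$ with $b^2\leq(\log n)^cQ_R/K_n$ and a non-random function $u$ with
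$|u-m|\leq cR^{-p}$ on $[0,1]^d$ such that the following holds with
probability at least $1-1/n$. On the ball $\|\bt-\bt^{(0)}\|\leq\rho$ there
is a map $a^*$ with Lipschitz constant $b/\rho$ which satisfies
\[
\|a^*(\bt)\|\leq b,\qquad
\sup_{x\in[0,1]^d}|f_{(a^*(\bt),\bt)}(x)-u(x)|\leq\frac1n .
\]
\end{lemma}

\begin{proof}
\emph{First step: coordinates.} Let $\Psi(s,\eta)$ be the output of a
subnetwork with hidden weights $\eta$ when its first layer outputs
$(s,0,\dots,0)$. If all entries of $\eta$ lie in $[1,2]$, then
$0<\partial_s\Psi\leq c$. Let $\psi(z)$ be the average of
$\Psi(\sigma(yz),\eta)$ over $y\in[1,2]$ and over all such $\eta$. This
function does not depend on $n$, and $0<\psi'(z)\leq c\,e^{-|z|}$.

Let $H=\lfloor A_n/(6d)\rfloor$. For large $n$ we have $R\leq c_2H$. We apply
Lemma \ref{le5} and let $u$ be the sum of the $d$ integrals there. It is
enough to construct a map for each integral, with accuracy $1/(dn)$ and
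failure probability $1/(dn)$, and to add these maps. So fix $j$.

To inner weights $\theta$ with $w_{1,j}^{(0)}>0$ we assign coordinates
$\vartheta(\theta)=(z,y,\eta)\in\R^D$. Here $\eta$ is the vector of hidden
weights, and $z\in\R^d$ and $y$ are given by
\[
w_{1,j}^{(0)}=yH,\qquad w_{1,i}^{(0)}=yz^{(i)}\quad(i\neq0,j),\qquad
w_{1,0}^{(0)}=-yz^{(j)}.
\]
On $Z=[-3dH,3dH]^d\times[1,2]^{D-d}$ define
\[
G(x,\vartheta)=\Psi\big(\sigma(yH\,h_j(x,z/H)),\eta\big),\qquad
\bar\alpha(\vartheta)=H^{-d}\alpha_j(z/H).
\]
The $j$-th integral equals $\int_Z\bar\alpha(\vartheta)G(x,\vartheta)\,d\vartheta$,
and
\[
\int_Z\bar\alpha^2\leq cH^{-d}Q_R,\qquad\int_Z|\bar\alpha|\leq c\sqrt{Q_R}.
\]
Every partial derivative of $G$ with respect to $\vartheta$ is bounded on
$[0,1]^d\times Z$, uniformly in $n$. Indeed, $Hh_j(x,z/H)$ is affine in $z$
with slopes in $[-1,1]$. Moreover, all derivatives of
$(y,s)\mapsto\sigma(ys)$ are bounded on $[1,2]\times\R$, because those of
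$\sigma$ decay exponentially.

Call a subnetwork \emph{usable} if all initial input weights of its neurons
$2,\dots,r$ lie in $[-A_n,-A_n/2]$. The map from $(z,y)$ to the weights of
neuron $1$ has Jacobian $Hy^d\geq H$ in absolute value. On $Z$ its values lie
in $[-A_n,A_n]^{d+1}$. Hence, for measurable $E\subseteq Z$,
\begin{equation}\label{mass}
\PROB\{\text{subnetwork $k$ is usable and }\vartheta(\theta_k^{(0)})\in E\}
\geq\pi_n\operatorname{vol}(E),\qquad\pi_n=\frac{H^{-d}}{(\log n)^c}.
\end{equation}

\emph{Second step: interpolation nodes.} Fix an integer $M$, to be chosen
below. Let $\xi_1,\dots,\xi_N$, $N=M^D$, be a tensor grid in $(0,1)^D$.
Interpolation at these nodes by polynomials of degree less than $M$ in each
variable is uniquely solvable. By Cramer's rule there is $c_3>0$ with the
following properties. The boxes $\xi_i+[-2c_3,2c_3]^D$ are disjoint and lie
in $(0,1)^D$. For any choice of one node from each box, the Lagrange basis
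polynomials exist. Their values on $[0,1]^D$ are bounded by $c$ and depend on
the nodes with Lipschitz constant $c$.

Let $\delta=1/\lfloor n^{\epsilon/(2D)}\rfloor$. Then
$\delta^D\geq n^{-\epsilon/2}$, and $\rho=o(\delta)$ since $D\geq2$. Divide
$Z$ into cells $E=\vartheta_E+\delta[0,1]^D$. In each cell consider the $N$
boxes $\vartheta_E+\delta(\xi_i+[-c_3,c_3]^D)$, and set
\[
J=\big\lfloor K_n\pi_n(2c_3\delta)^D/2\big\rfloor\geq n^{\epsilon/3}.
\]
There are at most $n^c$ boxes. By (\ref{mass}) and Chernoff's inequality,
outside an event of probability $n^ce^{-J/4}\leq1/(dn)$, every box contains
the initial coordinates of at least $J$ usable subnetworks. We then form, in
each cell, $J$ disjoint groups consisting of one subnetwork from each box.

Near a selected $\theta_k^{(0)}$ we have $w_{1,j}^{(0)}\geq H/2$ and
$|w_{1,i}^{(0)}|\leq cH$. So $\vartheta(\cdot)$ has Lipschitz constant $c$ on
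the ball of radius $\rho$ around it. If $\|\bt-\bt^{(0)}\|\leq\rho$, the
coordinates of a selected subnetwork therefore move by at most
$c\rho\leq c_3\delta$. Thus every group remains a valid set of nodes for its
cell.

\emph{Third step: the outer weights.} Let subnetwork $k$ belong to a group in
the cell $E$. Let $P_{k,\bt}$ be the Lagrange polynomial of the node
$\vartheta(\theta_k)$ with respect to the \emph{current} coordinates of this
group. Put
\[
a_k^*(\bt)=\frac1J\int_E\bar\alpha(\vartheta)P_{k,\bt}(\vartheta)\,d\vartheta,
\qquad b_k=\frac1J\int_E|\bar\alpha| .
\]
For all other $k$ put $a_k^*=b_k=0$. Then $|a_k^*(\bt)|\leq c\,b_k$ and
$|a_k^*(\bt)-a_k^*(\bt')|\leq c\,b_k\|\bt-\bt'\|/\delta$. Moreover
\[
\sum_kb_k^2=\frac NJ\sum_E\Big(\int_E|\bar\alpha|\Big)^2
\leq\frac{N\delta^D}J\int_Z\bar\alpha^2\leq(\log n)^c\cdot\frac{Q_R}{K_n}.
\]
As $\delta\geq\rho$, this proves the bounds on the norm and on the Lipschitz
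constant.

For a group in $E$, the sum of $J\,a_k^*(\bt)\,G(x,\vartheta(\theta_k))$ over
its members is the integral over $E$ of $\bar\alpha$ times the interpolation
polynomial of $G(x,\cdot)$. Interpolation reproduces the Taylor polynomial of
degree $M-1$, and the Lagrange polynomials are bounded. So the interpolation
error on $E$ is at most $c\,\delta^M$.

Finally, in a selected subnetwork the first-layer neurons $2,\dots,r$ output
at most $e^{1-A_n/2}$ on $[0,1]^d$. Hence
$|g(x,\theta_k)-G(x,\vartheta(\theta_k))|\leq c\,e^{-A_n/2}$. Since
$\sum_kb_k=N\int_Z|\bar\alpha|$, we conclude that
\[
\Big|f_{(a^*(\bt),\bt)}(x)-\int_Z\bar\alpha(\vartheta)G(x,\vartheta)\,
d\vartheta\Big|\leq c\,(\delta^M+e^{-A_n/2})\sqrt{Q_R}.
\]
This is at most $1/(dn)$ for large $n$, if $M$ is large enough in terms of
$d,D,\tau$ and $\epsilon$.
\end{proof}

Let $\W_n$ be the set of all $\bw$ with $\|a\|\leq2$, input weights in
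$[-2A_n,2A_n]$ and hidden weights in $[-2B_n,2B_n]$. It contains the ball of
radius $2$ around $\bw^{(0)}$.

\begin{lemma}\label{le7}
Let $n^\epsilon\leq K_n\leq n^\kappa$ and let $n$ be large.

\noindent\textbf{a)} In the supremum norm on $[0,1]^d$, the set
$\{f_\bw:\bw\in\W_n\}$ has an $n^{-2}$-cover with at most
$\exp((\log n)^cn^{\tau d})$ elements.

\noindent\textbf{b)} Let $\max_i|Y_i|\leq\beta_n$ and $\bw\in\W_n$. Then
$\|\nabla^2F_n(\bw)\|\leq3K_n$. If $\|a\|\leq1$, then also
$\|\nabla F_n(\bw)\|\leq3K_n$.
\end{lemma}

\begin{proof}
a) On the strip $|\operatorname{Im}z|\leq\pi/2$ the function $\sigma$ is
holomorphic, $|\sigma(z)|\leq1$ and $|\sigma'(z)|=|\sigma(z)\sigma(-z)|\leq1$.
Hence $|\operatorname{Im}\sigma(z)|\leq|\operatorname{Im}z|$ there. Put
$h=1/(2dA_n(2rB_n)^{L-1})$. If $|\operatorname{Im}x^{(j)}|\leq h$ for all
$j$, then by induction over the layers every argument of $\sigma$ has
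imaginary part in $[-1,1]$. So $f_\bw$ is holomorphic and bounded by
$2\sqrt{K_n}$ on this set.

Cover $[0,1]^d$ by $\lceil1/h\rceil^d\leq(\log n)^cn^{\tau d}$ cubes of side
$h$. On a cube with centre $x_0$, expand $f_\bw$ in powers of
$(x-x_0)/h\in[-1/2,1/2]^d$. By Cauchy's estimates the coefficients are at most
$2\sqrt{K_n}$ in absolute value. Keep the terms of degree at most $c\log n$
in each variable, and round their coefficients to multiples of $n^{-3}$. The
error is below $n^{-2}$, and there are at most $\exp((\log n)^c)$ possible
results per cube.

b) By the chain rule, $\|\nabla_\theta g\|$ and $\|\nabla_\theta^2g\|$ are at
most $\Lambda=(\log n)^c$ on $[0,1]^d$, since input weights never occur as
factors. So $\|\nabla_\bw f_\bw\|^2\leq K_n+4\Lambda^2$. The matrix
$\nabla_\bw^2f_\bw$ is block diagonal with one block per subnetwork, so its
norm is at most $3\Lambda$. Also
$|f_\bw(X_i)-Y_i|\leq\sqrt{K_n}\|a\|+\beta_n$. Therefore
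\[
\|\nabla^2F_n\|\leq2(K_n+4\Lambda^2)+6\Lambda(2\sqrt{K_n}+\beta_n),
\]
and $\|\nabla F_n\|\leq2(\sqrt{K_n}+\beta_n)\sqrt{K_n+4\Lambda^2}$ if
$\|a\|\leq1$. Both bounds are $(2+o(1))K_n$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
\emph{First step: parameters.} Let $R=\min\{n^\tau,S_n^{\gamma/(2p)}\}$. Then
$R^{-2p}\leq e_n$ and $R^{(d+1-2p)_+}\leq S_n^{1-\gamma}$. Take $u$ and $\rho$
from Lemma \ref{le6}. That lemma remains true if $b$ is enlarged, so we may
take
\[
b^2=(\log n)^c\cdot\frac{S_n^{1-\gamma}}{K_n}
=(\log n)^c\cdot\lambda_nt_nS_n^{-\gamma},
\]
with $c$ so large that $b^2\geq\beta_n^2/K_n$.

\emph{Second step: a good event.} Let $\bar Y=T_{\beta_n}Y$ and
$\bar m(x)=\EXP\{\bar Y|X=x\}$. Since
$\PROB\{|Y|>\beta_n\}\leq3\exp(-\beta_n^2/C^2)$ and $\EXP Y^4\leq c$, we have
for large $n$
\[
\PROB\{\max_i|Y_i|>\beta_n\}\leq\frac1n,\qquad
\int|\bar m-m|^2\,d\PROB_X\leq\frac1n .
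\]
Set
\[
\Delta(f)=\int|f-\bar m|^2\,d\PROB_X,\qquad
\Delta_n(f)=\frac1n\sum_{i=1}^n
\big(|f(X_i)-\bar Y_i|^2-|\bar m(X_i)-\bar Y_i|^2\big).
\]
Theorem 11.4 in Gy\"orfi et al.\ (2002) implies the following. If a class of
functions bounded by $\beta_n$ has a supremum norm cover of radius
$v/(80\beta_n)$ with $N$ elements, then $\Delta(f)\leq2\Delta_n(f)+v$ on the
whole class, outside an event of probability
$14N\exp(-nv/(5136\beta_n^4))$. By Lemma \ref{le7} a) there is thus
$v_n=(\log n)^cn^{\tau d-1}$ such that, with probability at least $1-1/n$,
\begin{equation}\label{uniform}
\Delta(T_{\beta_n}f_\bw)\leq2\Delta_n(T_{\beta_n}f_\bw)+v_n\qquad
\text{for all }\bw\in\W_n .
\end{equation}
For large $n$ we have $|u|\leq\beta_n$ on $[0,1]^d$. The summands of
$\Delta_n(u)$ then have mean $\Delta(u)$, absolute value at most $4\beta_n^2$
and variance at most $16\beta_n^2\Delta(u)$. By Bernstein's inequality,
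\begin{equation}\label{bernstein}
\Delta_n(u)\leq2\Delta(u)+v_n
\end{equation}
with probability at least $1-1/n$. Let $\Omega_n$ be the event that
$\max_i|Y_i|\leq\beta_n$ and that (\ref{uniform}), (\ref{bernstein}) and the
conclusion of Lemma \ref{le6} hold. Then $\PROB(\Omega_n)\geq1-4/n$.

\emph{Third step: the assumptions of Lemma \ref{le4} hold on $\Omega_n$.} Let
$\bar F=\frac1n\sum_i|\bar m(X_i)-Y_i|^2$. On $\Omega_n$, truncation does not
increase the empirical risk. So (\ref{uniform}) gives
\begin{equation}\label{excess}
0\leq\Delta(T_{\beta_n}f_\bw)\leq2(F_n(\bw)-\bar F)+v_n\qquad(\bw\in\W_n).
\end{equation}
Together with Lemma \ref{le7} b) and $\lambda_nK_n\leq1/3$, this proves (i)
with $F_*=\bar F-v_n$. By Lemma \ref{le6} and (\ref{bernstein}),
\[
F_n(a^*(\bt),\bt)\leq\bar F+\Delta_n(u)+\frac{5\beta_n}n
\leq\bar F+cR^{-2p}+2v_n=:F^*,
\]
which proves (ii). For (iii), note that
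$2\lambda_nF_n(\bw^{(0)})\leq\beta_n^2/K_n\leq b^2$. By (\ref{horizon}), both
$b^2$ and $\lambda_nt_n(F^*-F_*)$ are at most
\[
(\log n)^c\lambda_nt_ne_n\leq(\log n)^cn^{-\epsilon}.
\]
Since $\rho=n^{-\epsilon/3}$ and $t_n\leq n^\kappa$, the other two conditions
follow for large $n$.

\emph{Fourth step: conclusion.} On $\Omega_n$, Lemma \ref{le4} shows that
$\bw^{(t_n)}\in\W_n$ and
\begin{equation}\label{norm}
\|a^{(t_n)}\|^2\leq(\log n)^c\cdot\lambda_nt_ne_n .
\end{equation}
With (\ref{excess}) it also gives
\[
\Delta(m_n)\leq2(F^*-\bar F)+\frac{5b^2}{\lambda_nt_n}+v_n\leq(\log n)^ce_n .
\]
Outside $\Omega_n$ we have $\Delta(m_n)\leq4\beta_n^2$. As
$\int|m_n-m|^2d\PROB_X\leq2\Delta(m_n)+2/n$ and $e_n\geq1/n$, the theorem
follows. \hfill$\Box$

\subsection{Proof of Corollaries \ref{co1} and \ref{co2}}
In Corollary \ref{co1} we have $\lambda_nt_n=1$, $S_n=K_n$ and
$\gamma\kappa^*=2p/(2p+d)$. In part a), $\kappa^*>\tau d$ and
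$e_n\leq3n^{-2p/(2p+d)}$, so Theorem \ref{th2} applies with a small
$\epsilon$. Part b) follows from Theorem \ref{th1}, and so does the lower
bound in Corollary \ref{co2}.

For the upper bound in Corollary \ref{co2}, let $0<s<s^*$ and $\tau=s/(2p)$.
Choose $\lambda_n$ such that $S_n=n^{s/\gamma}$. Then $\tau d<\kappa_1$,
$\lambda_nK_n=S_n/t_n\to0$ and $e_n\leq3n^{-s}$. Since $p\geq1/2$,
\[
\lambda_nt_ne_n=\frac{S_ne_n}{K_n}\leq3n^{\tau(d+1-2p)_+-\kappa_1}
\leq3n^{\tau d-\kappa_1}.
\]
So Theorem \ref{th2} applies and gives $\Err_n\leq(\log n)^cn^{-s}$. Take $s$
close to $s^*$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
Let $\omega_1,\omega_2,\dots$ be independent vectors of uniform random signs,
and put
\[
m=\sum_{j\geq1}\frac{m_{2^j,\omega_j}}{2j^2},\qquad
\nu_j=\frac{2^{-jp}\|\phi\|_2}{2j^2},\qquad
\delta_j=j^22^{-j(d+1)/2},\qquad V_j=\frac{\nu_j}{4\delta_j}.
\]
The function $m$ is $(p,C)$-smooth and bounded by $C$. By Lemma \ref{le2},
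$\log\Cov(\delta_j,\F_\infty)\leq2^{jd}/16$ for large $j$. We condition on
all sign vectors except $\omega_j$, and use Lemma \ref{le3} as in the third
step of the proof of Theorem \ref{th1}. It follows that
\begin{equation}\label{far}
\|T_C(V_jf)-m\|_2\geq\nu_j/4\qquad\text{for all }f\in\F_\infty,
\end{equation}
except with probability at most $\exp(-2^{jd}/16)$. By the Borel--Cantelli
lemma we can fix the signs so that (\ref{far}) holds for all large $j$. Let
$X$ be uniform on $[0,1]^d$ and $Y=m(X)$.

On $\Omega_n$, inequality (\ref{norm}) and $e_n\leq3S_n^{-\gamma}$ give
\[
\sum_k|a_k^{(t_n)}|\leq(\log n)^cS_n^{(1-\gamma)/2}.
\]
Let $j$ be minimal with $2^j\geq(\log n)^{c_4}S_n^{1/(d+1)}$. Then
$j\to\infty$ and $j=O(\log n)$. For large $n$,
\[
V_j=c\,j^{-4}2^{j(\frac{d+1}2-p)}
\geq(\log n)^{c_4(\frac{d+1}2-p)-5}S_n^{(1-\gamma)/2}.
\]
If $c_4$ is large enough, then $f_{\bw^{(t_n)}}\in V_j\F_\infty$ on
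$\Omega_n$. For $\beta_n\geq C$ we have
$|m_n-m|\geq|T_Cf_{\bw^{(t_n)}}-m|$. So (\ref{far}) yields
$\|m_n-m\|_2^2\geq\nu_j^2/16\geq(\log n)^{-c}S_n^{-\gamma}$ on $\Omega_n$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}
The proof of Lemma \ref{le1} does not depend on which coordinates a
subnetwork reads. For the lower bound, place the $d^*$-dimensional examples
from the proof of Theorem \ref{th1} on the face
$[0,1]^{d^*}\times\{0\}^{d-d^*}$, with $m_I=0$ for $I\neq\{1,\dots,d^*\}$. On
this face every subnetwork is a subnetwork in the first $d^*$ variables,
possibly with some input weights equal to zero. So Lemma \ref{le2} and the
three steps of that proof apply in dimension $d^*$.

For the upper bound, each block has at least $n^{\tau d^*+\epsilon/2}$
subnetworks for large $n$. Apply Lemma \ref{le6} in dimension $d^*$, with
$\epsilon/2$ in place of $\epsilon$, to each block and its function $m_I$.
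The constant factors in $A_n$ and $B_n$ play no role in that lemma. Add the
functions $u$ and concatenate the maps $a^*$. The bound $b$, the accuracy and
the failure probability grow only by constant factors. Sums of covers of the
blocks give Lemma \ref{le7} a) with $n^{\tau d^*}$, and part b) is unchanged.
The proof of Theorem \ref{th2} uses the network only through these two lemmas
and through convexity in $a$, so it carries over. \hfill$\Box$

\end{document}
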